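# Distance-based Online Learning of Arbitrary Hypergraph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every class of hypergraphs and up to one logarithmic factor, how many distance queries a randomized learner needs when the vertices arrive one at a time. The amortized cost of an insertion is governed by the density of *exposed pairs*, whose distance could be altered without altering any other distance among the vertices presented so far. It follows that every class is either learnable with $O(n^{2-\varepsilon})$ queries or requires at least $\lfloor n^2/4\rfloor$. Moreover, the fraction of pairs that must be queried always converges to one of $0,\frac12,\frac23,\frac34,\dots,1$. Both near-linear and subquadratic learning can be made deterministic. We obtain sharper dichotomies for $\gamma$-acyclic hypergraphs of bounded edge degree and for bounded distance queries.

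## 1 Introduction

Reconstructing a hidden structure from pairwise distances is a basic task in phylogenetics and network discovery. Querying all pairs reveals everything that distances can reveal, so the aim is to understand when far fewer queries suffice.

So far this has been studied one class at a time. Hein (1989) learned evolutionary trees of bounded degree with $O(n\log n)$ shortest-path queries ($SP$-queries), and King et al. (2003) gave a matching lower bound. Bastide and Groenland (2025) proved the randomized lower bound for trees and extended the upper bound to bounded-degree graphs without long induced cycles. Kaudan and Nayyeri (2026) extended it further to bounded treelength. For general graphs of bounded degree, Buraczewski and Gawrychowski (2026) use $n^{4/3+o(1)}$ queries.

Hypertrees were first considered by Fallat et al. (2024). Subsequently, Fallat et al. (2025) asked for classes of hypertrees that can be learned with $o(n^2)$ queries. They formulated an *online* model, in which vertices arrive in an arbitrary order and the learner must at all times know the distances among those that have arrived. They gave an optimal online learner for *orderly* hypertrees, and showed that the next larger class in the acyclicity hierarchy of Fagin (1983) needs $\Omega(n^2)$ queries.

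We answer their question, in the online model, for all classes at once. Call a pair of vertices *exposed* if, when its second vertex arrives, its distance is not determined even by all the other distances among the vertices present. Every learner must query every exposed pair. Our main result is that this is essentially the only obstacle. Let $x(n)$ be the largest number of exposed pairs in a sequence of at most $n$ vertices, and let $R(n)$ be the optimal expected cost of the first $n$ insertions. Then, for every class and every kind of pair query,
$$x(n)\;\le\;R(n)\;\le\;n\sum_{i=2}^{n}\frac{x(i)}{i(i-1)}.$$
This determines the optimal amortized cost of an insertion up to a factor $1+\ln n$, and trees show that a logarithmic factor is necessary. When $x(n)=\Theta(n^\alpha)$ with $\alpha>1$, the two bounds agree up to a constant factor. In the quadratic range even their leading constants agree.

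Extremal graph theory then restricts the possible complexities. A class is learnable with $o(n^2)$ queries exactly when its exposed pairs avoid some complete bipartite graph $K_{k,k}$, and then $O(n^{2-1/k})$ queries suffice. In general, $R(n)=(1-\frac1r+o(1))\binom n2$ for some $r\in\{1,2,\dots,\infty\}$. We also show that near-linear and subquadratic learners can be derandomized, with a logarithmic dependence on the diameter of the target.

Two applications concern the settings of Fallat et al. (2025). First, every class of $\gamma$-acyclic hypergraphs of bounded edge degree needs either $O(n\log n)$ or $\Omega(n^2)$ queries. If vertices have boundedly many neighbours, the first alternative always holds, whereas $\beta$-acyclic hypertrees can require all $\binom n2$ queries. Second, with bounded distance queries, every class needs either $O(n)$ or $\Omega(n^2)$ queries.

General characterizations of exact learning, such as that of Hegedüs (1995), leave a gap of about the logarithm of the size of the class. Already for trees, this is too large to separate $n$ from $n^2$. The closest earlier notions are the star number of Hanneke and Yang (2015) and the inference dimension of Kane et al. (2017). In our setting they describe the cost of the *most expensive* insertion. That cost is linear even for orderly hypertrees, so they give only a quadratic bound on the total (Remark 7).

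Our randomized learner applies the selective sampling rule of Cohn et al. (1994) to each insertion. The new step is to analyse all insertions together, by a sampling argument in the tradition of Clarkson and Shor (1989). Throughout we count queries only, and make no claim about running time.

## 2 Preliminaries

Hypergraphs are finite and connected, and no edge contains another. The graph $\Gamma(H)$ joins two vertices of $H$ if they share an edge, and $d_H$ denotes distance in $\Gamma(H)$. The *edge degree* of an edge is the number of other edges it meets. We write $[n]=\{1,\dots,n\}$.

An $SP$-query returns $d_H(u,v)$. A $\mathrm{dist}_{\le d}$-query returns $d_H(u,v)$ if this is at most $d$, and "$>d$" otherwise. Our general results allow any *pair oracle*, meaning any isomorphism-invariant rule that assigns an answer to each unordered pair of distinct vertices. Distance in an edge-weighted hypergraph is an example.

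Fix a pair oracle and a class $\mathcal H$ that is closed under isomorphism and has arbitrarily large members. The members may carry a fixed number $a\ge0$ of distinguished vertices, called *anchors*.

**Definition 1.** Let $v_1,\dots,v_n$ be distinct non-anchor vertices of a member of $\mathcal H$. Their *pattern* is the table $D$ of answers for all pairs among these vertices and the anchors. Its *length* is $n$, and $D(i,j)$ is the answer for $\{v_i,v_j\}$. For $I\subseteq[n]$, the pattern of the subsequence $(v_i)_{i\in I}$ is denoted $D[I]$.

Thus patterns are closed under deleting and permuting positions. We identify a vertex with its position when convenient.

**Definition 2.** An *online learner* receives $v_1,v_2,\dots$ one at a time. In step $j$ it is told the answers involving $v_j$ and the anchors, and it may query pairs among $v_1,\dots,v_j$. It must then output the *row* $(D(i,j))_{i<j}$ without error.

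Let $R(n)$ be the infimum, over randomized learners, of the worst-case expected number of queries on patterns of length at most $n$. The *amortized cost* is $\rho(n)=\max_{i\le n}R(i)/i$. The class is *hard* if $R(n)=\Omega(n^2)$.

**Remark 3.** The case $a=0$ is the online model of Fallat et al. (2025). Anchors express conditions on the start of the sequence. For example, their learner is efficient once two vertices with no common edge have appeared, and we may declare these to be anchors. Charging for the answers that involve anchors adds only $O(n)$ queries.

We use two classical results. Let $K_s(k)$ be the complete $s$-partite graph with parts of size $k$, and fix $s\ge1$ and $k\ge 2$. An $n$-vertex graph with no subgraph $K_{s+1}(k)$ has at most $(1-\frac1s+o(1))\binom n2$ edges (Erdős and Stone, 1946). One with no subgraph $K_{k,k}$ has $O(n^{2-1/k})$ edges (Kővári et al., 1954).

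## 3 Exposed Pairs

**Definition 4.** A pair $\{i,j\}$ is *loose* in a pattern $D$ if some pattern differs from $D$ in the entry $D(i,j)$ and in no other entry. For $i<j$, it is *exposed* in $D$ if it is loose in $D[\{1,\dots,j\}]$.

The exposed pairs form the *exposure graph* of $D$, and $x(D)$ is their number. Let $x(n)$ be the maximum of $x(D)$ over patterns of length at most $n$. The *exposure density* is $\xi(n)=\max_{i\le n}x(i)/i$.

**Lemma 5.** *Let $i,j\in I$. If $\{i,j\}$ is loose in $D$, it is loose in $D[I]$. If it is exposed in $D$, it is exposed in $D[I]$. Every loose pair is exposed.*

**Proof.** Two patterns that differ only at $\{i,j\}$ still do so after the same other positions are deleted from both. ∎

Two positions are *twins* in $D$ if exchanging them leaves $D$ unchanged. This is an equivalence relation.

**Lemma 6.** *Let $A$ and $B$ be disjoint sets of positions, each consisting of mutual twins in $D$. If one pair in $A\times B$ is loose in $D$, then all of them are.*

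**Proof.** Permuting positions within $A$ and within $B$ fixes $D$. Apply these permutations to a pattern that differs from $D$ only at the given pair. ∎

**Remark 7.** Consider orderly hypertrees, in which the intersection of two edges is contained in every edge that meets it. Take a path of four edges, with anchors private to the first two. Present $n-1$ private vertices of the third edge, and then a private vertex $v$ of the fourth. Any one of the earlier vertices could instead lie in the intersection of the last two edges, so all $n-1$ pairs at $v$ are exposed. Yet for bounded edge degree the total cost is $O(n\log n)$ (Fallat et al., 2025). A characterization must therefore amortize over insertions.

## 4 Learning Arbitrary Classes With Pair Queries

### 4.1 Scanning a Row

At the start of step $j$, the learner knows the pattern of the earlier vertices and the answers between $v_j$ and the anchors. A *candidate* is a row that completes this information to a pattern. For a candidate $f$ and $S\subseteq[j-1]$, let $\mathrm{open}(f,S)$ be the set of positions $i$ such that some candidate agrees with $f$ on $S$ but not at $i$.

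Let $f$ be the true row. A *scan* visits the positions of $[j-1]$ in some order. Suppose it reaches $i$ and knows $f$ on the set $S$ of positions already visited. If $i\in\mathrm{open}(f,S)$, it queries $\{v_i,v_j\}$. Otherwise it infers $f(i)$. Our learner performs one scan in each step, in a uniformly random order.

**Lemma 8.** *If $f$ is the true row in step $j$ and $i\in\mathrm{open}(f,S)$, then $\{i,j\}$ is exposed in $D[S\cup\{i,j\}]$.*

**Proof.** Take a candidate that agrees with $f$ on $S$ but not at $i$. Restricted to $S\cup\{i,j\}$, its pattern differs from $D[S\cup\{i,j\}]$ only at $\{i,j\}$. ∎

### 4.2 Correctness and Expected Cost

A scan infers only values on which all remaining candidates agree, so it is always correct. Its cost is controlled by the exposed pairs of random subsequences of the input.

**Theorem 9.** *Let $D$ have length $n$, and let $\bar x_D(i)$ be the mean of $x(D[I])$ over the $i$-element sets $I\subseteq[n]$. The expected number of queries that the learner asks on $D$ is at most*
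$$n\sum_{i=2}^n\frac{\bar x_D(i)}{i(i-1)}\;\le\;n\,\xi(n)(1+\ln n).$$

**Proof.** For $0<p\le1$, let $I_p$ contain each position independently with probability $p$. For $i<j$, let $g_{ij}(p)$ be the probability that $\{i,j\}$ is exposed in $D[I_p\cup\{i,j\}]$. This event depends only on $I_p\cap([j-1]\setminus\{i\})$, so it is independent of the event $i,j\in I_p$. Hence
$$\sum_{i<j}g_{ij}(p)=p^{-2}\,\mathbb E\,x(D[I_p]).\tag{1}$$

Generate the order used in step $j$ by sorting independent uniform priorities from $[0,1]$. Given that $i$ has priority $p$, every other position in $[j-1]$ precedes $i$ independently with probability $p$. By Lemma 8, the pair $\{v_i,v_j\}$ is then queried with probability at most $g_{ij}(p)$. By (1), the expected total cost is at most
$$\int_0^1p^{-2}\,\mathbb E\,x(D[I_p])\,dp=\sum_{i=2}^n\bar x_D(i)\binom ni\int_0^1p^{i-2}(1-p)^{n-i}\,dp .$$
The last integral equals $(i-2)!\,(n-i)!/(n-1)!$, so the coefficient of $\bar x_D(i)$ is $n/(i(i-1))$. Finally, $\bar x_D(i)\le i\,\xi(n)$ and $\sum_{i=2}^n 1/(i-1)\le1+\ln n$. ∎

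### 4.3 Offline Learning With Unobserved Vertices

Suppose that $n$ vertices are handed over at once, but the target may have further vertices that cannot be queried, such as the ancestors in an evolutionary tree. Let $\lambda(n)$ be the largest number of loose pairs in a pattern of length at most $n$.

**Theorem 10.** *The pattern of the given vertices can be learned with at most $2n\sum_{i=2}^n\lambda(i)/(i(i-1))$ queries in expectation.*

**Proof.** Order the vertices uniformly at random as $w_1,\dots,w_n$. Visit the pairs $(w_i,w_j)$ with $i<j$ lexicographically, and query a pair only if its answer is not yet implied. When $(w_i,w_j)$ is visited, all other answers within $\{w_1,\dots,w_i,w_j\}$ are known. So it is queried only if it is loose in the pattern of this set. Given the set, the pair is uniformly distributed in it, and is therefore loose with probability at most $\lambda(i+1)/\binom{i+1}2$. Sum over $i$ and $j$. ∎

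### 4.4 Near-Optimality and Its Consequences

**Lemma 11.** *Every online learner queries every exposed pair.*

**Proof.** Let $\{i,j\}$ be exposed in $D$, where $i<j$, and let $D'$ be a pattern of length $j$ that witnesses this. Run the learner on $D$ and on $D'$, with the same vertex names and random choices. Unless it queries $\{v_i,v_j\}$, the two runs give the same output in step $j$, and one of them is wrong. ∎

The same argument shows that a learner allowed to err with probability $1/3$ still queries each exposed pair with probability at least $1/3$. It also gives the lower bound $\lambda(n)$ in the setting of Theorem 10. Combining Lemma 11 with Theorem 9 yields our main result.

**Theorem 12.** *For every class and every pair oracle,*
$$x(n)\le R(n)\le n\sum_{i=2}^n\frac{x(i)}{i(i-1)}\qquad\text{and}\qquad \xi(n)\le\rho(n)\le(1+\ln n)\,\xi(n).$$
*A single learner attains the upper bounds for all $n$. In particular, for every $\alpha>1$, we have $R(n)=O(n^\alpha)$ if and only if $x(n)=O(n^\alpha)$.*

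The logarithm cannot be removed. Trees of maximum degree three have $x(n)=O(n)$, as shown in Section 6, but require $\Omega(n\log n)$ expected queries (Bastide and Groenland, 2025).

Let $r(\mathcal H)\in\{1,2,\dots,\infty\}$ be the supremum of those $s$ such that, for every $k$, some exposure graph contains $K_s(k)$.

**Theorem 13.** *With $r=r(\mathcal H)$, we have $R(n)=(1-\frac1r+o(1))\binom n2$. Moreover, exactly one of the following holds.*

*(i) For some $k\ge2$, no exposure graph contains $K_{k,k}$, and $R(n)=O(n^{2-1/k})$.*

*(ii) $R(n)\ge\lfloor n^2/4\rfloor$ for every $n$.*

**Proof.** Let $s\le r$ be finite. Take an exposure graph containing $K_s(n)$, and keep $n$ positions, spread as evenly as possible over the parts. By Lemma 5, $x(n)$ is at least the number of edges in a balanced complete $s$-partite graph on $n$ vertices. This proves the asymptotic lower bound, and it proves (ii) when $r\ge2$.

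The asymptotic upper bound is trivial for $r=\infty$. If $r$ is finite, some $K_{r+1}(k)$ occurs in no exposure graph. By the Erdős–Stone theorem, $x(i)/(i(i-1))\le\frac12(1-\frac1r)+o(1)$ as $i\to\infty$, and Theorem 12 gives the claim. If $r=1$, then $x(i)=O(i^{2-1/k})$ by the Kővári–Sós–Turán theorem, and Theorem 12 gives (i). ∎

Appendix A shows that every value of $r$ occurs for $SP$-queries on hypertrees. It also shows that every exponent between $1$ and $2$ occurs for weighted graphs.

## 5 Learning Without Randomness

In this section we assume that in each step the learner knows a set $\Sigma$ of at most $q$ values that contains all entries of the true row. For $SP$-queries this costs one query, since every entry is at most $d_H(v_1,v_j)+\max_{i<j}d_H(v_1,v_i)$. Thus $q$ is at most twice the diameter of the target.

### 5.1 Derandomizing One Insertion

We use the following covering argument, familiar from Adleman (1978). Suppose that a random object is good for each member of a finite set $G$ with probability at least $1/2$. Then some list of at most $1+\log_2|G|$ objects contains a good object for every member. To build it, repeatedly choose an object that is good for at least half of the remaining members.

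For a candidate $f$, let $c(f)$ be the expected cost of a random scan when $f$ is the true row.

**Lemma 14.** *Suppose there are at most $n$ earlier positions, and let $t\ge1$. Let $G_t$ be the set of candidates with entries in $\Sigma$ and $c(f)\le t$. Then $|G_t|\le(1+nq)^t$. There is a deterministic procedure that asks $O(t^2\log(nq))$ queries and either returns the true row or reports failure. It does not fail if the true row is in $G_t$.*

**Proof.** For each $f\in G_t$, some scan asks at most $t$ queries, and $f$ is the only candidate consistent with their answers. So $f$ is specified by at most $t$ position–value pairs, which bounds $|G_t|$.

By Markov's inequality, at least half of all orders give a scan of cost at most $2t$ on $f$. The covering argument yields a list of $O(t\log(nq))$ orders that contains such an order for every $f\in G_t$. Run these scans, abandoning each if it would exceed $2t$ queries. Any scan that finishes returns the true row. ∎

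### 5.2 Near-Linear Learning

Applying Lemma 14 to each insertion separately would square the cost of the expensive insertions. We avoid this by cutting the past into dyadic blocks, as in Bentley and Saxe (1980), and letting each block learn from the vertices on which it has failed.

**Theorem 15.** *There is a deterministic online learner whose first $n$ insertions cost*
$$O\big(n\,(1+\xi(n))^2\log^3 n\,\log(nq)\big)$$
*queries. In particular, if $R(n)\le n\log^{O(1)}n$, then $n\log^{O(1)}n\cdot\log(2q)$ queries suffice deterministically.*

**Proof.** A *block* of size $b$ is an interval $\{hb+1,\dots,(h+1)b\}$, where $b$ is a power of two and $h\ge0$. Each block $X$ keeps a set $Y_X$ of later positions, initially empty. Put $t_b=2(1+\xi(2b))(1+\ln 2b)$.

In step $j$, partition $[j-1]$ into at most $1+\log_2j$ blocks and process each of them. A block $X$ of size $b$ is processed as follows.

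1. If $b=1$, query the single pair.
2. Otherwise, treat $v_j$ as a new vertex appended to the known pattern $D[X\cup Y_X]$, ignoring all other positions. Run the procedure of Lemma 14 with $t=t_b$.
3. If it fails, add $j$ to $Y_X$ and process both halves of $X$.

This determines the row of $v_j$ on every block, and hence the whole row.

We claim that $|Y_X|<b$ at all times. Otherwise, consider the moment when $|Y_X|=b$, and run the randomized learner of Section 4 on the pattern $D[X\cup Y_X]$, which has length $2b$. At each $j\in Y_X$ it faces exactly the candidates and the true row on which the procedure failed. So its expected cost in that step exceeds $t_b$. Its expected total cost therefore exceeds $b\,t_b>2b\,\xi(2b)(1+\ln2b)$, contradicting Theorem 9.

Consequently, the blocks of any one size cause at most $n$ failures during the first $n$ steps. There are $O(n\log n)$ failures in all, and each leads to two further calls. So blocks are processed $O(n\log n)$ times, each time at cost $O((1+\xi(2n))^2\log^2n\,\log(nq))$.

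It remains to see that $\xi(2n)\le3\xi(n)$ for $n\ge2$. Let $D$ have length $i$, where $n<i\le2n$. Averaging Lemma 5 over its $n$-element subsequences gives $x(D)\frac{n(n-1)}{i(i-1)}\le x(n)$. Hence $x(D)/i\le 3x(n)/n$. ∎

### 5.3 Subquadratic Learning

Theorem 15 gives nothing once $\xi(n)\ge\sqrt n$. A different argument covers every class that is not hard.

**Theorem 16.** *Suppose that no exposure graph contains $K_{k,k}$, where $k\ge2$, and let $\varepsilon=1/(2k(k+1))$. There is a deterministic online learner whose first $n$ insertions cost $O(n^{2-\varepsilon}\log(nq))$ queries.*

**Proof.** Let $N$ be a power of two. It suffices to handle the steps $N/2<j\le N$ with $O(N^{2-\varepsilon}\log(Nq))$ queries. Let $D$ be the input, truncated to length at most $N$, and let $f_j$ be its row in step $j$. Put
$$\eta=N^{-\varepsilon},\qquad h=N^{1/(k+1)},\qquad p=h/N,\qquad t=N^{1-1/k}/\eta .$$
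Then $h^{-1/k}=\eta^2$ and $ht=\eta N$.

In step $j$, let $S_p=I_p\cap[j-1]$, and let $\ell(f)=\mathbb E\,|\mathrm{open}(f,S_p)|$ for each candidate $f$. Call $f$ *typical* if $f\in G_t$ and $\ell(f)\le\eta N$. For a typical $f$, Markov's inequality shows that with probability at least $1/2$ we have both $|S_p|\le4h$ and $|\mathrm{open}(f,S_p)|\le4\eta N$.

Apply the covering argument to the typical candidates, and let $S$ be the union of the sets obtained. By Lemma 14,
$$|S|=O(ht\log(Nq))=O(\eta N\log(Nq)).$$
Enlarging a set can only remove open positions, so $|\mathrm{open}(f,S)|\le4\eta N$ for every typical $f$.

The learner queries $S$ and then all positions that remain open. This costs $O(\eta N\log(Nq))$ if $f_j$ is typical, and at most $N$ otherwise. It remains to show that only $O(\eta N)$ of the rows $f_j$ are not typical.

Since $x(i)=O(i^{2-1/k})$, Theorem 9 gives $\sum_jc(f_j)=O(N^{2-1/k})$. So $c(f_j)>t$ in only $O(\eta N)$ steps. Also, $\mathbb E|I_p|^2\le2h^2$, so Jensen's inequality gives $\mathbb E\,x(D[I_p])=O(h^{2-1/k})$. By Lemma 8 and (1),
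$$\sum_j\ell(f_j)\le p^{-2}\,\mathbb E\,x(D[I_p])=O(N^2h^{-1/k})=O(\eta^2N^2).$$
So $\ell(f_j)>\eta N$ in only $O(\eta N)$ steps. ∎

## 6 Learning Acyclic Hypergraphs With $SP$-Queries

Recall the hierarchy of Fagin (1983).

- $H$ is *$\alpha$-acyclic* if $\Gamma(H)$ is chordal and each of its cliques lies in an edge of $H$.
- $H$ is *$\beta$-acyclic* if every subset of its edges is $\alpha$-acyclic.
- $H$ is *$\gamma$-acyclic* if it is $\beta$-acyclic and no three edges meet a triple $\{u,v,w\}$ in the sets $\{u,v\}$, $\{v,w\}$ and $\{u,v,w\}$.

Orderly hypertrees are $\gamma$-acyclic (Fallat et al., 2025).

Let $H$ be $\gamma$-acyclic. Then $\Gamma(H)$ has no induced gem (a path on four vertices together with a common neighbour), because edges containing the three triangles of a gem would form the forbidden configuration. Chordal gem-free graphs are distance-hereditary (Bandelt and Mulder, 1986), and hence have rank-width at most one (Oum, 2005).

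This means that the vertices of $H$ are the leaves of a tree $T$ of maximum degree at most three with the following property. For the partition $(V_1,V_2)$ defined by any edge of $T$, the edges of $\Gamma(H)$ between the two sides form a complete bipartite graph $F_1\times F_2$, where $F_i\subseteq V_i$. Writing $\mu(u)=d_H(u,F_i)$ for $u\in V_i$, we obtain
$$d_H(u,w)=\mu(u)+\mu(w)+1\qquad(u\in V_1,\ w\in V_2).\tag{2}$$
For $u,u'$ on the same side, $d_H(u,u')\le\mu(u)+\mu(u')+2$.

Any four leaves are split two against two by some edge of $T$. This gives the four-point condition of Bandelt and Mulder: *of the three distance sums obtained by pairing up four vertices, two are equal, and the third exceeds them by at most $2$.*

Call two vertices *equivalent* if they lie in the same edges. If all edge degrees are at most $\Delta$, then a closed neighbourhood in $\Gamma(H)$ meets at most $\delta=(\Delta+1)2^\Delta$ equivalence classes.

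**Lemma 17.** *Let $\mathcal H$ consist of $\gamma$-acyclic hypergraphs of edge degree at most $\Delta$. The earlier vertices that form exposed pairs with a given vertex $v$ lie in at most $6\delta^2$ equivalence classes.*

**Proof.** Write $d=d_H$. Let $u,y,z$ be distinct vertices before $v$, with $\{u,v\}$ exposed. We first show that
$$d(u,y)+d(v,z)-d(u,z)-d(v,y)\le2.\tag{3}$$
Suppose that the sums $d(u,y)+d(v,z)$ and $d(u,z)+d(v,y)$ differ. By the four-point condition, $d(u,v)+d(y,z)$ equals one of them. It must equal the other in a pattern that differs only at $\{u,v\}$. So in one of these two patterns it equals the smaller sum, and the four-point condition there gives (3).

Now let $U$ be a set of pairwise inequivalent earlier vertices, each exposed with $v$, and suppose $|U|>6\delta^2$. Some edge of $T$ has at least $|U|/3>2\delta^2$ members of $U$ on each side.

The vertices within distance one of $F_1$ lie in at most $\delta^2$ classes. So more than $\delta^2$ members of $U\cap V_1$ have $\mu\ge2$. Two of them, $u$ and $u'$, have shortest paths to $F_1$ whose penultimate vertices are equivalent. Therefore $d(u,u')\le\mu(u)+\mu(u')-2$. Choose $w,w'\in U\cap V_2$ in the same way. By (2),
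$$d(u,w)+d(u',w')-d(u,u')-d(w,w')\ge6.$$
But adding the instances of (3) for the triples $(u,w,u')$ and $(w',u',w)$ bounds the left side by $4$. ∎

**Theorem 18.** *Every class of $\gamma$-acyclic hypergraphs of bounded edge degree either is hard or has $R(n)=O(n\log n)$. The latter always holds if vertices have boundedly many neighbours.*

**Proof.** Suppose the class is not hard, so that some $K_{k,k}$ occurs in no exposure graph. Call an exposed pair $\{u,v\}$, with $u$ earlier, *heavy* if at least $k$ members of the equivalence class of $u$ precede $v$. By Lemma 17, at most $6\delta^2kn$ exposed pairs are not heavy.

Equivalent vertices are twins. So if $\{u,v\}$ is heavy, Lemma 6 shows that $v$ is exposed with each of the first $k$ presented members of the class of $u$. For each $u$ this allows fewer than $k$ choices of $v$. Hence $x(n)=O(n)$, and Theorem 12 applies.

If vertices have boundedly many neighbours, the equivalence classes have bounded size, and Lemma 17 gives $x(n)=O(n)$ directly. ∎

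One level higher in the hierarchy, bounded degree no longer helps.

**Proposition 19.** *The class of $\beta$-acyclic hypertrees in which each vertex has at most $21$ neighbours has $R(n)=\binom n2$.*

**Proof.** For a tree $T$ of maximum degree three, let $T^3$ join the vertices at distance at most three, and let $H_T$ consist of the maximal cliques of $T^3$. These cliques are subtrees of $T$, so $H_T$ is a hypertree. Powers of trees are strongly chordal, and the maximal cliques of a strongly chordal graph form a $\beta$-acyclic hypergraph (see Brandstädt et al., 1999). Each vertex has at most $3+6+12$ neighbours, and $d_{H_T}=\lceil d_T/3\rceil$.

Let $T$ be a path $p_0,\dots,p_{3n}$ with a leaf $v_i$ attached to $p_{3i}$ for each $i\in[n]$. Then $d_T(v_i,v_j)=3|i-j|+2$. Subdivide the pendant edges at $v_i$ and $v_j$ once each. This increases $d_T(v_i,v_j)$ by two, and every other distance among $v_1,\dots,v_n$ by at most one. After rounding, only the entry $\{i,j\}$ changes. So every pair is exposed. ∎

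With access to all vertices, this class is learnable with $O(n\log n)$ queries, since its graphs are chordal and of bounded degree (Bastide and Groenland, 2025). A related lower bound of Bastide, for vertex subsets of general bounded-degree graphs, is described by Buraczewski and Gawrychowski (2026, Section 3.4).

**Remark 20.** Fallat et al. (2025) mention edge weights as a possible extension. In the online model, weights $1$ and $2$ already make orderly hypertrees hard, even with anchors. Present private vertices of a single edge of weight $2$. Adding an edge $\{v_i,v_j,w\}$ of weight $1$, where $w$ is new, changes only the entry $\{i,j\}$.

## 7 Learning Arbitrary Classes With Bounded Distance Queries

When the oracle has finitely many possible answers, nothing lies between linear and quadratic cost. The next lemma is a Ramsey argument of the kind used for neighbourhood diversity in graphs (Lozin, 2018).

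**Lemma 21.** *Suppose the oracle has $q$ possible answers and no exposure graph contains $K_{k,k}$. Then every pattern has at most $M$ twin classes, where $M$ depends only on $k$, $q$ and the number of anchors.*

**Proof.** Suppose $D$ has sufficiently many twin classes. Choose a large set $S_0$ of pairwise non-twins that have the same answers with the anchors.

Given $S_{i-1}$, choose a position $w_i$ that has different answers with two members of $S_{i-1}\setminus\{w_i\}$. Partition $S_{i-1}\setminus\{w_i\}$ by the answer with $w_i$. Let $S_i$ be a largest part, let $\sigma_i$ be its answer, and choose $u_i$ from another part. Since $|S_i|\ge(|S_{i-1}|-1)/q$, the process runs for any prescribed number of rounds if $S_0$ is large enough.

The $u_i$ are distinct, the $w_i$ are distinct, and $u_j\ne w_i$ for $j\ge i$. Moreover, $D(u_j,w_i)=\sigma_i$ for $j>i$, while $D(u_i,w_i)\ne\sigma_i$.

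Colour each pair $i<j$ by the values $D(u_i,u_j)$, $D(w_i,w_j)$ and $\sigma_i$, by the answers of $w_i$ with the anchors, and by whether $u_i=w_j$. Ramsey's theorem gives a monochromatic set of $2k+1$ indices, which we renumber $1,\dots,2k+1$. Within it $u_i\neq w_j$ always holds, since otherwise $w_2=u_1=w_3$.

The patterns of the sequences
$$(u_{k+1},\dots,u_{2k},w_1,\dots,w_k)\quad\text{and}\quad(u_k,\dots,u_{2k-1},w_1,\dots,w_k)$$
differ only in the entry joining the first position to the last. In the former pattern, the $u$'s are twins and so are the $w$'s. By Lemma 6, its exposure graph contains $K_{k,k}$, a contradiction. ∎

**Theorem 22.** *Suppose the oracle has finitely many possible answers, as for $\mathrm{dist}_{\le d}$-queries with fixed $d$. Then either $R(n)\ge\lfloor n^2/4\rfloor$ for all $n$, or a deterministic online learner uses $O(n)$ queries.*

**Proof.** By Theorem 13, we may assume that no exposure graph contains $K_{k,k}$. Let $M$ be as in Lemma 21. When $v$ arrives, the learner queries it against a set $S$ that contains $\min(2k,|C|)$ members of each current twin class $C$. If the row is still undetermined, the learner queries the rest of it. The first part costs at most $2kM$ queries per step, so it suffices to show that the second part is needed in boundedly many steps.

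The number of twin classes never decreases, so it increases in at most $M$ steps. In every other step, no class splits and $v$ joins an existing class $C'$. If $|C'|<2k$, then $v$ is among the first $2k$ members of its twin class in the final pattern. This accounts for at most $2kM$ steps.

Consider any remaining step, and suppose that a position $u$, in a class $C$, is open after $S$ has been queried. Both $C$ and $C'$ have $2k$ members in $S$. Choose disjoint $k$-element sets $A$ and $B$ with
$$u\in A\subseteq(C\cap S)\cup\{u\},\qquad v\in B\subseteq(C'\cap S)\cup\{v\}.$$
By Lemmas 8 and 5, the pair $\{u,v\}$ is loose in $D[A\cup B]$. By Lemma 6, so is every pair in $A\times B$, a contradiction. ∎

## 8 Conclusions

The amortized cost of learning any class online from pair queries is, up to one logarithmic factor, the density of its exposed pairs. To show that a class is efficiently learnable, it therefore suffices to understand when a single distance can change.

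Several questions remain open. We do not know whether the square in Theorem 15 is necessary, or whether deterministic learners can always attain the leading constant in Theorem 13. We also do not know whether exponents strictly between $1$ and $2$ occur for unweighted hypertrees. Finally, for offline learning with access to *all* vertices, our results give only upper bounds. Proposition 19 shows that a characterization of that model would need a different parameter.

## Appendix A. On the Complexities That Occur

**Proposition 23.** *Every $r\in\{1,2,\dots,\infty\}$ equals $r(\mathcal H)$ for some class of hypertrees with $SP$-queries.*

**Proof.** Single edges give $r=1$, and Proposition 19 gives $r=\infty$. Otherwise, take the hypertrees with edges $C_1\cup\{z\},\dots,C_r\cup\{z\}$, where the $C_i$ are disjoint sets of size at least two that avoid $z$. Allow at most one further edge $\{u,w,z\}$, with $u$ and $w$ in different sets $C_i$. When this edge is absent, all pairs between different sets $C_i$ are loose. So $r(\mathcal H)\ge r$.

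Suppose an exposure graph contains $K_{r+1}(2r+2)$. Each part has three vertices in a common $C_i$, and two parts use the same $i$. The last of these six vertices is exposed with another of them. So some member contains six vertices with exactly one non-adjacent pair. After deleting its centre $z$, its graph still contains an induced $K_5$ minus an edge. But that graph is a disjoint union of cliques plus at most one edge, a contradiction. ∎

**Proposition 24.** *For every $1<\alpha<2$, some class of edge-weighted graphs has $R(n)=\Theta(n^\alpha)$.*

**Proof.** Let $C=\max(e^3,1/(2-\alpha))$, and take a random graph on $N$ vertices with edge probability $N^{\alpha-2}$. The probability that some $i$ vertices span at least $Ci^\alpha$ edges is at most
$$\Big(\frac{eN}{i}\Big)^i\Big(\frac eC\Big(\frac iN\Big)^{2-\alpha}\Big)^{Ci^\alpha}\le e^{-3i}.$$
These bounds sum to less than $1/10$. So for every large $N$, some $N$-vertex graph has at least $N^\alpha/4$ edges, while any $i$ of its vertices span at most $Ci^\alpha$. Let $F$ be the disjoint union of these graphs. Since $i^\alpha$ is superadditive, any $i$ vertices of $F$ span at most $Ci^\alpha$ edges.

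Assign two permitted weights to each edge of $F$ and one to each non-edge, all distinct and in $[1,2]$. Take the complete graphs on finite subsets of $V(F)$ with permitted weights, together with their isomorphic copies. In these graphs, distances equal weights.

Every edge of $F$ is loose in any pattern that contains it. Conversely, in a pattern of length at least four, each end of a pair is identified by the weights of two other pairs containing it. So only edges of $F$ are loose there. Thus the exposed pairs are the edges of $F$, together with at most three pairs among the first three positions. Hence $x(n)=\Theta(n^\alpha)$, and Theorem 12 applies. ∎
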